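\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\title[Uncombining Combined Forecasts]{Uncombining Combined Forecasts:
How Much Information Can a Sparse Network Destroy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When experts average their forecasts with those of their neighbors before
reporting, the mean report can be very imprecise. This paper asks how much of
that loss remains for a decision-maker who knows the network and uses the
reports optimally. The star, which is asymptotically the worst tree for the mean
report, destroys no information. Other trees destroy almost all of it: on the
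worst tree, the reports of $n$ experts are worth $(7\cdot2^{-8/7}+o(1))\,n^{6/7}$
original forecasts. This value is attained at diameter eight, whereas every tree
of smaller diameter preserves a constant share of the information. Giving each
expert a bounded number of additional links changes neither the exponent nor the
constant. On planar networks the worst case is of order $n^{4/5}$. More
generally, we determine the worst case up to absolute constants for networks of
every size and every arboricity.

\medskip
\noindent\textit{JEL Classification:} C11, C53, D83, D85.

\noindent\textit{Keywords:} forecast combination, information loss, trees,
arboricity, main eigenvalues.
\end{abstract}

\maketitle

%==========================================================
\section{Introduction}
%==========================================================

Experts who talk to each other before advising a decision-maker can harm her in
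two ways. She may weight their reports badly, because she does not know who spoke
to whom. The reports may also contain less information than the forecasts from
which they were formed. Learning the network removes the first problem, but no
aggregation rule removes the second.

\citet{fernandes} studies a decision-maker who takes the simple mean of the
reports, each of which is the average forecast in an expert's neighborhood. His
benchmark class is that of trees. Within it the star is asymptotically the worst
case: however many experts there are, the mean report is about as precise as the
mean of four original forecasts. This loss is entirely of the first kind. The
center of the star reports the average of all the forecasts, so a decision-maker
who can identify the center loses nothing. Which tree, then, is worst for a
decision-maker who knows the network, and how bad is it?

Figure~\ref{fig:example} shows that a tree can cause a loss of the second kind.
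Two experts consult each other, and each also consults two colleagues. In panel
(a) every forecast equals $3$. In panel (b) the two central experts forecast $0$
and the others forecast $6$. All six reports equal $3$ in both panels, although
the average forecast is $3$ in one and $4$ in the other. The average forecast,
which is what the decision-maker needs, cannot be recovered from the reports.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[e/.style={circle,draw,thick,inner sep=3pt}]
\foreach \sh/\hub/\leaf/\lab in {0/3/3/a,7/0/6/b}{
\begin{scope}[xshift=\sh cm]
\node[e] (u) at (0,0) {\hub};
\node[e] (w) at (1.6,0) {\hub};
\node[e] (u1) at (-1.2,0.7) {\leaf};
\node[e] (u2) at (-1.2,-0.7) {\leaf};
\node[e] (w1) at (2.8,0.7) {\leaf};
\node[e] (w2) at (2.8,-0.7) {\leaf};
\draw[thick] (u1)--(u)--(w)--(w1) (u2)--(u) (w)--(w2);
\node at (0.8,-1.3) {(\lab)};
\end{scope}}
\end{tikzpicture}
\caption{Two forecast profiles with different averages and identical reports.}
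\label{fig:example}
\end{figure}

We measure what survives by the number $M(G)$ of original forecasts that would be
as informative as all the reports together. In the example $M(G)=16/3$, so the
loss is modest. One might expect it to stay modest on every tree, since
neighborhoods in a tree hardly overlap. Our main result shows otherwise:
\[
\min_{\text{trees }G\text{ on }n\text{ nodes}}M(G)
=\bigl(7\cdot2^{-8/7}+o(1)\bigr)\,n^{6/7}.
\]
A tree can therefore destroy all but a vanishing share of the experts'
information. At the same time, knowing the tree raises the decision-maker's
guarantee from about four forecasts to about $3.17\,n^{6/7}$.

We then ask which features of a tree this result depends on. Depth is necessary:
on trees of diameter at most seven, $M(G)\ge n/22$. The absence of cycles is not:
the same asymptotic formula holds when each expert may have a bounded number of
links outside the tree. A second hierarchy, however, lowers the exponent from
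$6/7$ to $4/5$. For networks whose links can be split into $k\ge2$ forests, the
worst case is of order
\[
\max\bigl\{n^{4/5}/k,\ n^{2/3}/k^{1/3},\ n^{1/2}\bigr\},
\]
uniformly in $n$ and $k$. For planar networks it is of order $n^{4/5}$.

%==========================================================
\section{Literature review and contribution}
%==========================================================

Optimal weights for correlated forecasts go back to \citet{bates} and, in Bayesian
form, to \citet{winkler}. \citet{clemen} express the value of dependent sources as
an equivalent number of independent ones, and $M(G)$ is a measure of that type.
The model is due to \citet{fernandes}. He observes that the forecasts can be
recovered when the map from forecasts to reports is invertible, and he lists
aggregation conditional on the network among possible extensions. He does not
bound the loss when the map is singular.

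The closest earlier analysis is that of \citet{stolarczyk}, who study Bayesian
agents in directed, layered networks with known structure. They show that no
information is lost exactly when the vector of precisions lies in the row space of
the weight matrix. They also identify a worst three-layer network, in which the
final variance tends to $1/4$ of the variance of one signal. Our
Proposition~\ref{prop:posterior} is essentially their least-squares calculation,
and we claim no novelty for it. Their worst case relies on a source who is heard
by everyone and does not report an average in turn. That cannot occur when links
are mutual and every expert reports, so the extremal problem here is a different
one.

A second literature asks when averaging preserves the wisdom of a crowd.
\citet{golub} treat the limit of the process of \citet{degroot}, and \citet{bullo}
treat finitely many rounds. Both evaluate the consensus or the mean opinion,
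rather than the information in the whole profile of opinions. \citet{mossel} show
that Gaussian agents who know the network and keep updating by Bayes' rule
eventually aggregate all signals. \citet{kearns}, \citet{pal} and \citet{bateni}
bound the error of learners who pass predictions along a directed acyclic graph in
terms of its depth. These results do not bound the information contained in one
profile of neighborhood averages.

Our problem can also be stated in spectral graph theory. An eigenvalue of a graph
is \emph{main} if its eigenspace is not orthogonal to the all-ones vector, and the
cosine of the angle between the two is its \emph{main angle} \citep{rowlinson}.
Information is lost exactly when $-1$ is a main eigenvalue of the graph without
self-loops, and its squared main angle is then $1-M(G)/n$. We thus determine how
fast this main angle can approach one on trees and on graphs of given arboricity.
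We know of no earlier sharp bounds of this kind in either literature.

Two classical ideas enter the proof for trees. One is to label each link with the
product of the eigenvector entries at its ends, as in \citet{fiedler}. The other
is to decompose a flow into paths \citep{ford}. What is new is the pricing of
those paths, which yields the sharp constant, together with the matching trees and
the upper and lower bounds for higher arboricity.

%==========================================================
\section{Model}
%==========================================================

\paragraph{\textit{Forecasts}.}
There are $n\ge2$ experts and an unknown quantity $\theta\in\mathbb R$ with a flat
prior. Given $\theta$, the vector $x$ of forecasts is normal with mean $\theta\one$
and covariance $\sigma^2[(1-\rho)I+\rho\one\one']$, where $\sigma>0$ and
$0\le\rho<1$. The mean of $m$ forecasts therefore has variance
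$\sigma^2[\rho+(1-\rho)/m]$.

\medskip
\paragraph{\textit{Network}.}
The experts are the nodes of a connected simple undirected graph $G$. The
neighborhood $N_i$ consists of $i$ and the experts linked to $i$, and $d_i=|N_i|$.
Let $A_{ij}=1$ if $j\in N_i$ and $A_{ij}=0$ otherwise, so that $A$ is symmetric
with unit diagonal. Let $D=\operatorname{diag}(d_1,\dots,d_n)$. Words such as
link, neighbor, tree and diameter refer to $G$ and ignore the diagonal of $A$.

\medskip
\paragraph{\textit{Reports}.}
Expert $i$ reports the posterior mean of $\theta$ given the forecasts in $N_i$,
which is their average. The vector of reports is $y=D^{-1}Ax$. The mean report has
variance $\sigma^2[\rho+(1-\rho)Q(G)]$, where
\[
Q(G)=n^{-2}\,\|AD^{-1}\one\|^2
\]
is the statistic of \citet{fernandes} and $\|\cdot\|$ is the Euclidean norm. Our
decision-maker is \emph{informed}: she observes both $y$ and $G$.

%==========================================================
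\section{Main Results}\label{sec:main}
%==========================================================

We first reduce the informed decision-maker's problem to a question about the
kernel of $A$, and then solve that question on trees.
Appendix~\ref{app:main} proves the propositions, using lemmas that are stated and
proved in Appendix~\ref{app:aux}.

\subsection{Informed Aggregation and the Statistic $M(G)$}

\begin{definition}[Effective number of forecasts]
Let $z$ be the orthogonal projection of $\one$ on the range of $A$, and let
$v=\one-z$ be its projection on the kernel of $A$. The \emph{effective number of
forecasts} is $M(G)=\|z\|^2$.
\end{definition}

\begin{proposition}\label{prop:posterior}
Given $y$ and $G$, the posterior of $\theta$ is normal with mean $z'x/M(G)$, which
is a function of $y$, and with variance
\[
\sigma^2\Bigl[\rho+\frac{1-\rho}{M(G)}\Bigr].
\]
The posterior is the same if $y$ is replaced by $(D^{-1}A)^\nu x$ for any integer
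$\nu\ge1$. Moreover, $\max\{1/Q(G),\max_id_i\}\le M(G)\le n$, and
\begin{equation}\label{eq:var}
M(G)=\min\bigl\{\|\one-u\|^2:\ Au=0\bigr\}.
\end{equation}
\end{proposition}

The reports are thus worth exactly $M(G)$ original forecasts, whatever the value of
$\rho$. Further rounds of averaging lose nothing more, so all our results hold
after any finite number of such rounds. The center of a star has $d_i=n$, which
gives $M(G)=n$.

Equation~\eqref{eq:var} describes how information is lost. Call a vector $u$
\emph{invisible} if $Au=0$, that is, if its values sum to zero on every
neighborhood. Adding an invisible vector to the forecasts changes no report. Call
$\|\one-u\|^2$ its \emph{cost}. An invisible vector of low cost resembles a common
shift of all forecasts, and a common shift is what a change in $\theta$ produces.

\subsection{Bounds and Extremal Trees}

Let $C_*=7\cdot2^{-8/7}\approx3.17$.

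\begin{proposition}\label{prop:trees}
The minimum of $M(G)$ over trees on $n$ nodes is
\[
C_*\,n^{6/7}+O\bigl(n^{11/14}\bigr).
\]
The same holds for the minimum over trees of diameter eight.
\end{proposition}

Equivalently, the largest posterior variance that a tree can impose on an informed
decision-maker is $\sigma^2[\rho+(1-\rho)(C_*^{-1}+o(1))\,n^{-6/7}]$. For the mean
report, the term multiplying $1-\rho$ can tend to $1/4$.

Table~\ref{tab:tree} describes the extremal tree when $n\approx64m^7$. It has a
root and two kinds of branch, each kind holding about half of the experts. Almost
all experts are leaves, where the invisible vector equals $1$ and costs nothing.
The two kinds of branch reach the root with opposite signs and cancel there.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccccc}
\toprule
& Number of & \multicolumn{5}{c}{Value at depth}\\
& branches & 0 & 1 & 2 & 3 & 4\\
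\midrule
Long branch & $\approx2m^2$ & $4m^3$ & $4m^2$ & $-4m$ & $-1$ & $1$\\
Short branch & $\approx2m^{5/2}$ & $4m^3$ & $\approx-4m^{3/2}$ & $-1$ & $1$ & \\
\bottomrule
\end{tabular}
\medskip
\caption{An invisible vector of asymptotically minimal cost on a tree.}
\label{tab:tree}
\end{table}

The intuition for the exponent is as follows. Suppose that $M(G)=\varepsilon n$
with $\varepsilon$ small. The equations $Av=0$ pair off the leaves along paths on
which the signs of $v$ run $+,-,-,+,+,-,-,+,\dots$. Paths with three links are too
costly, so most paths have at least seven, and each of these climbs four links
toward the root from one of its ends. To keep the cost low, $|v|$ must grow by a
factor of order $1/\varepsilon$ on each of the last three of those links. Some
entry of $v$ is then at least of order $\varepsilon^{-3}$. That entry alone costs
$\varepsilon^{-6}$, which cannot exceed $\varepsilon n$. Hence $\varepsilon$ is at
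least of order $n^{-1/7}$.

The same reasoning identifies trees on which a constant share always survives.

\begin{proposition}\label{prop:shallow}
Let $G$ be a tree on $n$ nodes. If its diameter is at most seven, then
$M(G)\ge n/22$. If it has $\lambda$ leaves, then $M(G)\ge(n-\lambda)/3$.
\end{proposition}

Eight is therefore the smallest diameter at which $M(G)/n$ can tend to zero on
trees. The mean report can fail on a tree of diameter two, but an informed
decision-maker can lose almost everything only in a deeper hierarchy.

\subsection{Lateral Links}

Experts in a hierarchy may also consult a few colleagues outside it.

\begin{definition}
A network is a \emph{$\Delta$-hierarchy} if its links can be split into a forest
and a set of \emph{lateral} links, with at most $\Delta$ lateral links at each
node.
\end{definition}

\begin{proposition}\label{prop:lateral}
Fix $\Delta\ge0$. Every $\Delta$-hierarchy on $n$ nodes satisfies
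\[
M(G)\ge C_*\,n^{6/7}-O\bigl(n^{5/7}\bigr),
\]
where the implied constant depends only on $\Delta$.
\end{proposition}

Lateral links can be more numerous than the links of the tree, yet they leave the
worst case unchanged to first order. \citet{borodin} prove that the links of any
planar graph without four-cycles can be split into a forest and a graph of maximum
degree at most five. Since trees are planar and have no cycles,
Propositions~\ref{prop:trees} and~\ref{prop:lateral} give the following.

\begin{corollary}
The minimum of $M(G)$ over planar networks on $n$ nodes without four-cycles is
$(C_*+o(1))\,n^{6/7}$.
\end{corollary}

%==========================================================
\section{Overlapping Hierarchies}
%==========================================================

We now allow the experts to belong to several hierarchies at once. The
\emph{arboricity} of a network is the least number of forests into which its links
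can be split. Section~\ref{sec:main} settled arboricity one.

\subsection{Networks of Given Arboricity}

Define
\[
\phi(n,k)=\max\bigl\{n^{4/5}/k,\ n^{2/3}/k^{1/3},\ n^{1/2}\bigr\}.
\]

\begin{proposition}\label{prop:arb}
There are absolute constants $c,C>0$ such that, for all integers $n\ge2$ and
$k\ge2$, the minimum of $M(G)$ over networks on $n$ nodes with arboricity at most
$k$ lies between $c\,\phi(n,k)$ and $C\,\phi(n,k)$. For $k=2$ the upper bound is
achieved by a planar network.
\end{proposition}

The exponent falls from $6/7$ to $4/5$ with the second hierarchy, and no fixed
number of further hierarchies lowers it again. The reason for the fall is that an
expert can now be linked to two nodes with large values. Along a path, $|v|$ can
then go down and up again, and it needs only two consecutive increases instead of
three.

One well-connected outsider is enough to produce this effect. The first
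construction in the proof of Lemma~\ref{lem:blocks}, with $\kappa=1$, has
$M(G)=O(n^{4/5})$ and becomes a forest when a single node is removed. The bound on
lateral links in Proposition~\ref{prop:lateral} must therefore hold at every node.

Planar graphs have arboricity at most three, by Euler's formula and the theorem of
\citet{nash}. Proposition~\ref{prop:arb} thus has the following consequence.

\begin{corollary}
The minimum of $M(G)$ over planar networks on $n$ nodes is $\Theta(n^{4/5})$.
\end{corollary}

\subsection{Comparing Network Classes}

Table~\ref{tab:summary} collects the results. Every class listed contains the star,
so in every class the mean report can be worth only about four forecasts. The
classes differ widely, however, in how much information they can destroy. The last
row is elementary and is included to complete the range.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
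\toprule
Class of networks & Smallest $M(G)$\\
\midrule
Stars & $n$\\
Trees of diameter at most seven & $\Theta(n)$\\
Trees; $\Delta$-hierarchies; planar without four-cycles & $(C_*+o(1))\,n^{6/7}$\\
Planar networks & $\Theta(n^{4/5})$\\
Arboricity at most $k$, $\ 2\le k\le n^{1/5}$ & $\Theta(n^{4/5}/k)$\\
Arboricity at most $k$, $\ n^{1/5}\le k\le n^{1/2}$ & $\Theta(n^{2/3}/k^{1/3})$\\
Arboricity at most $k$, $\ k\ge n^{1/2}$ & $\Theta(n^{1/2})$\\
\bottomrule
\end{tabular}
\medskip
\caption{Worst-case effective number of forecasts.}
\label{tab:summary}
\end{table}

%==========================================================
\section{Conclusion}
%==========================================================

This paper separates the information that a network destroys from the information
that a decision-maker wastes by ignoring the network. On trees the two losses have
different worst cases. The star wastes nearly everything and destroys nothing. A
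suitable tree of diameter eight leaves only about $3.17\,n^{6/7}$ forecasts' worth
of information, and asymptotically no tree leaves less. For higher arboricity we
have determined the order of the worst case, though not its leading constant.

Two qualifications apply. First, the extremal trees are large and finely balanced.
The quantity $C_*n^{6/7}$ falls below $n$ only when $n$ exceeds about $3{,}200$,
so the constructions mark the limit of what can be guaranteed and do not describe
a typical panel. Second, reports are observed exactly. Noise in the reports would
preserve our upper bounds on information but not our lower bounds. It would be of
interest to know how accurate the reports must be for the guarantee on trees to
survive.

%==========================================================
\appendix

%==========================================================
\section{Proofs of main results}\label{app:main}
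%==========================================================

Throughout the appendices we write $M=M(G)$ and use
\[
Av=0,\qquad z_i=1-v_i,\qquad \sum_iz_i^2=z'\one=M,\qquad \sum_iv_i^2=n-M.
\]
In a construction, the \emph{value} of a node is its entry in the invisible vector
being built. A node is \emph{balanced} if the values in its neighborhood, including
its own, sum to zero.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:posterior}}]
Equation~\eqref{eq:var} and the bound $M\le n$ are properties of orthogonal
projections. If $w$ lies in the range of $A$ and $\one'w=1$, then
$1=z'w\le\sqrt M\,\|w\|$. Taking $w=AD^{-1}\one/n$ gives $M\ge1/Q(G)$. Taking $w$
to be the $i$th column of $A$ divided by $d_i$ gives $M\ge d_i$. In particular,
$M\ge2$.

Observing $y$ is equivalent to observing $w'x$ for all $w$ in the range of $A$.
This range is spanned by $z$ and by those of its vectors $w$ that satisfy $w'z=0$.
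For such a vector, $w'\one=w'z=0$. Hence the law of $w'x$ does not depend on
$\theta$, and
\[
\operatorname{Cov}(w'x,z'x\mid\theta)
=\sigma^2\bigl[(1-\rho)w'z+\rho(w'\one)(\one'z)\bigr]=0.
\]
By joint normality, $z'x/M$ is sufficient for $\theta$ in the reports. It is normal
with mean $\theta$ and variance $\sigma^2[\rho+(1-\rho)/M]$, which gives the stated
posterior.

Finally, $D^{-1}A$ is similar to the symmetric matrix $D^{-1/2}AD^{-1/2}$, so it is
diagonalizable. All its positive powers therefore have the same kernel, and
$(D^{-1}A)^\nu x$ and $y$ determine each other.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:trees}}]
The lower bound is the case $\Delta=0$ of Proposition~\ref{prop:lateral}, which is
proved below. By \eqref{eq:var}, it remains to construct, for every large $n$, a
tree of diameter eight on $n$ nodes with an invisible vector of cost at most
$C_*n^{6/7}+O(n^{11/14})$.

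\medskip\noindent\textbf{Step 1: bushes.}
For integers $0<r<s$, an \emph{$(r,s)$-bush} has a top node of value $-r$. The top
has $s-r$ children of value $-1$, and each of these has $r+1$ children of value
$1$. When the top is linked to one outside node, of value $s$, every node of the
bush is balanced. The bush has $1+(s-r)(r+2)$ nodes and cost $(r+1)^2+4(s-r)$.

\medskip\noindent\textbf{Step 2: the tree.}
Put
\[
m=\lfloor(n/64)^{1/7}\rfloor,\quad h=\lfloor\sqrt m\rfloor,\quad
r=4m,\quad s=4m^2,\quad t=4m^3.
\]
The root has value $t$. A \emph{long branch} is a child of the root, of value $s$,
to which $m^2+m$ copies of the $(r,s)$-bush are attached. This child is balanced
because $s+t=(m^2+m)r$. A \emph{short branch} is an $(hr,t)$-bush attached to the
root. For an integer $j>m/h$, take $jh-m$ long branches and $jm$ short branches.
The root is balanced because
\[
t+(jh-m)s-jm\cdot hr=0.
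\]

\medskip\noindent\textbf{Step 3: size and cost.}
Write $a\simeq b$ for $a=b(1+O(1/m))$. A long branch has $L\simeq16m^5$ nodes and
cost
\[
(s-1)^2+(m^2+m)\bigl[(r+1)^2+4(s-r)\bigr]\simeq48m^4.
\]
A short branch has $S\simeq16hm^4$ nodes and cost $O(m^3)$. The tree has
$n_j=1-mL+j(hL+mS)$ nodes, where $hL+mS\simeq32hm^5$. Choose the largest $j$ with
$n_j\le n-3$. Since $n\simeq64m^7$, we have $jh\simeq2m^2$ and
$n-n_j=O(m^{11/2})$. The cost is
\[
(t-1)^2+96m^6\bigl(1+O(1/m)\bigr)+O(jm^4)=112m^6+O(m^{11/2}).
\]

\medskip\noindent\textbf{Step 4: the remaining nodes.}
Attach a new node of value $0$ to the top of one short branch, whose value is
$-hr$. Give the new node one child of value $hr$, which in turn has one child of
value $-hr$. Give it also $n-n_j-3$ children of value $0$. All nodes are balanced,
and the added cost is $O(m^3)+O(n-n_j)=O(m^{11/2})$.

The tree now has $n$ nodes. It has depth four and at least two long branches, so
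its diameter is eight. Since $112m^6\le112(n/64)^{6/7}=C_*n^{6/7}$ and
$m^{11/2}=O(n^{11/14})$, the cost is as required.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:shallow}}]
Apply Lemma~\ref{lem:paths} with $\Delta=0$, so that $\Lambda=8$. Part (a) gives
$n-\lambda\le3M$.

Suppose that the diameter is at most seven. By part (d), each path in $\mathcal P$
has three or seven links. Paths with three links have price at least $2$, so their
total weight is at most $M/2$ by part (c). Paths with seven links exist only if the
diameter is seven. In that case they are longest paths, and all contain the central
link $\{i,j\}$ of the tree. By part (b), their total weight is at most
$|v_iv_j|\le2+z_i^2+z_j^2\le2M$. Part (b) now gives $(n-17M)/2\le5M/2$, that is,
$n\le22M$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lateral}}]
Implied constants may depend on $\Delta$. We may assume that $n$ is large and that
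$M\le C_*n^{6/7}$. Apply Lemma~\ref{lem:paths}, and put
\[
T_0=14(\Delta+1)^3,\qquad T=\max\{v_o,T_0\},\qquad
\gamma=3(4/T)^{1/3}-2/T.
\]
Then $T^{-1/3}\le\gamma\le2/(\Delta+1)$. By part (d), every path in $\mathcal P$
has price at least $\gamma$. Parts (b) and (c) give
\begin{equation}\label{eq:key}
M\ge z_o^2+\Bigl(\frac n2-O(M)\Bigr)\gamma.
\end{equation}
It follows that $M\ge nT^{-1/3}/4$, so $T\ge(n/4M)^3$. Also
$T\le T_0+1+\sqrt M$. Hence $T=\Theta(n^{3/7})$. In particular, $T=v_o$ for large
$n$, and $z_o^2=(T-1)^2$. The terms $T$, $n/T$ and $MT^{-1/3}$ are all
$O(n^{5/7})$, so \eqref{eq:key} becomes
\[
M\ge T^2+6\cdot\frac n4\Bigl(\frac4T\Bigr)^{1/3}-O(n^{5/7}).
\]
By the inequality of arithmetic and geometric means for seven terms,
\[
T^2+6\cdot\frac n4\Bigl(\frac4T\Bigr)^{1/3}
\ge7\Bigl(T^2\cdot\frac{n^6}{4^6}\cdot\frac{16}{T^2}\Bigr)^{1/7}
=C_*n^{6/7}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:arb}}]
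\textbf{Part 1: lower bound.}
Let $G$ have arboricity at most $k$, and put $K=k+1$. It suffices to prove
\begin{equation}\label{eq:three}
n\le2M^2,\qquad n\le4K^{1/2}M^{3/2},\qquad n\le28(KM)^{5/4}.
\end{equation}
We use Lemma~\ref{lem:bilinear} and its notation $[\,\cdot\,]$.

\medskip\noindent\textbf{Step 1: the first two inequalities.}
Write $v=p-q$, where $p$ and $q$ are the positive and negative parts of $v$. If
$q_i>0$, then $z_i=1+q_i$. Hence
\[
\|q\|_1\le M,\qquad\|q\|^2\le M,\qquad[q]\le\sqrt{KM},\qquad\|p\|^2\ge n-2M.
\]
The matrix $A$ is nonnegative with unit diagonal, and $Ap=Aq$. Therefore
\[
n-2M\le\|p\|^2\le p'Ap=p'Aq=q'Aq.
\]
We have $q'Aq\le\|q\|_1^2\le M^2$, and Lemma~\ref{lem:bilinear} gives
$q'Aq\le2M\sqrt{KM}$. Since $M\ge2$, the first two inequalities in
\eqref{eq:three} follow. If $M\le K^3$, the second implies the third. Assume from
now on that $M>K^3$.

\medskip\noindent\textbf{Step 2: splitting the vector.}
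Put $\tau=(KM)^{1/4}$, so that $\tau>K$, and let $H=\{i:q_i>\tau\}$. Write
$q=q^L+q^H$, where $q^H$ is the restriction of $q$ to $H$. Write $p=p^0+p^L+p^H$,
where the three terms are the restrictions of $p$ to
\begin{itemize}
\item the nodes with no neighbor in $H$,
\item the nodes with a neighbor in $H$ and $p_i\le2\tau/K$,
\item the nodes with a neighbor in $H$ and $p_i>2\tau/K$,
\end{itemize}
respectively. Let $a=p^0+p^H-q^H$ and $b=p^L-q^L$. Since $A(a+b)=0$, we have
$a'Aa=-a'Ab=b'Ab$. Since $(p^0)'Aq^H=0$,
\[
a'Aa\ge\|p^0\|^2+\|p^H\|^2-2(p^H)'Aq^H.
\]
Also $b'Ab\le(p^L)'Ap^L+(q^L)'Aq^L$ and $\|p^L\|^2\le(p^L)'Ap^L$. Together these
give
\begin{equation}\label{eq:split}
n-2M\le\|p\|^2\le(q^L)'Aq^L+2(p^L)'Ap^L+2(p^H)'Aq^H.
\end{equation}

\medskip\noindent\textbf{Step 3: bounding the three terms.}
First, $\|q^L\|_1\le M$ and $[q^L]\le K\tau$, so $(q^L)'Aq^L\le2\tau^5$.

Second, let $\one_H$ be the indicator vector of $H$. Using $|H|\le M/\tau^2$ and
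$[q]\le\tau^2$,
\[
\|p^L\|_1\le\one_H'Ap=\one_H'Aq\le|H|\,[q]+K\|q\|_1\le M+KM\le2\tau^4.
\]
As $[p^L]\le2\tau$, we obtain $(p^L)'Ap^L\le8\tau^5$.

Third, on the support of $p^H$ we have $p_i>2\tau/K>2$, and so $p_i\le2|z_i|$. Thus
$\|p^H\|^2\le4M$, which gives $[p^H]\le2\tau^2$ and
$\|p^H\|_1\le4M/(2\tau/K)=2\tau^3$. Likewise $[q^H]\le\tau^2$ and
$\|q^H\|_1\le M/\tau\le\tau^3$. Hence $(p^H)'Aq^H\le4\tau^5$.

Substituting in \eqref{eq:split} gives $n\le2M+26\tau^5\le28\tau^5$, which is the
third inequality.

\medskip\noindent\textbf{Part 2: upper bound.}
Let $c_1,c_2,c_3$ be the constants of Lemma~\ref{lem:blocks}. Start with $n_0=n$
unused nodes. While $n_j\ge c_2$, use some of them to form the network of that
lemma with $\xi=n_j/c_2$, and let $n_{j+1}$ be the number left. Then
$0\le n_{j+1}\le(1-c_1/c_2)n_j$. Fewer than $c_2$ nodes remain at the end, and we
give them value $0$.

Choose one node of value $0$ in each of the networks formed, and join these nodes
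and the remaining nodes in a path. The result is connected. The new links are
bridges, so they preserve both planarity and the bound on arboricity. They join
nodes of value $0$, so every node is balanced. Since
$\phi(\xi,k)\le(\xi/n)^{1/2}\phi(n,k)$ for $\xi\le n$, the total cost is at most
\[
c_2+c_3\,\phi(n,k)\sum_{j\ge0}(1-c_1/c_2)^{j/2}=O\bigl(\phi(n,k)\bigr).
\]
Equation~\eqref{eq:var} completes the proof.
\end{proof}

%==========================================================
\section{Auxiliary Lemmas}\label{app:aux}
%==========================================================

\begin{lemma}\label{lem:flow}
Let $f$ be a real function on the links of a forest, and put
$b_i=\sum_{e\ni i}f_e$. Call a path with at least one link \emph{alternating} if
$f$ is nonzero on its links and has opposite signs on consecutive links. There is a
finite family of alternating paths with positive weights such that:
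\begin{enumerate}
\item[(a)] the paths containing a link $e$ have total weight $|f_e|$;
\item[(b)] the paths with an end at a node $i$ have total weight $|b_i|$;
\item[(c)] if a path ends at $i$ with the link $e$, then $f_eb_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of links with $f_e\ne0$. If there are none, take the
empty family. Otherwise choose a maximal alternating path $P$, and suppose that it
ends at $i$ with the link $e$. No link at $i$ has the sign opposite to that of
$f_e$, because in a forest such a link would extend $P$. Hence $b_i$ has the sign
of $f_e$, and $|b_i|\ge|f_e|$.

Give $P$ the weight $\mu=\min_{e\in P}|f_e|$, and move each $f_e$ on $P$ toward
zero by $\mu$. This leaves $b$ unchanged except at the two ends of $P$, where it
moves toward zero by $\mu$. No sign is reversed, and $f$ vanishes on at least one
more link. Apply the induction hypothesis to the new function and add $P$ to the
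resulting family.
\end{proof}

\begin{lemma}\label{lem:paths}
Let $G$ be a $\Delta$-hierarchy with forest $F$, taken to contain all $n$ nodes.
Let $o$ be a node at which $v$ is largest, and put $\Lambda=4(\Delta+1)(\Delta+2)$.
\begin{enumerate}
\item[(a)] At most $(2\Delta+3)M$ nodes have two or more neighbors in $F$.
\end{enumerate}
Moreover, there is a finite family $\mathcal P$ of paths in $F$, with weights
$\mu_P>0$ and prices $\pi(P)\ge0$, that has the following properties.
\begin{enumerate}
\item[(b)] The paths containing a link $\{i,j\}$ have total weight at most
$|v_iv_j|$, and
\[
\sum_{P\in\mathcal P}\mu_P\ge\frac{n-(2\Lambda+1)M}{2}.
\]
\item[(c)] $z_o^2+\sum_{P\in\mathcal P}\mu_P\,\pi(P)\le M$.
\item[(d)] Each $P\in\mathcal P$ has either three links or at least seven. In the
first case $\pi(P)\ge2/(\Delta+1)$. In the second case
$\pi(P)\ge3(4/T)^{1/3}-2/T$ for every $T\ge\max\{v_o,1\}$.
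\end{enumerate}
\end{lemma}

\begin{proof}
Root every component of $F$, choosing $o$ as the root of its component.

\medskip\noindent\textbf{Step 1: ordinary nodes.}
Let $B=\{i:v_i\notin(0,2)\}$. Since $z_i^2\ge1$ on $B$, we have $|B|\le M$. Call a
node \emph{ordinary} if it is not in $B$, has no lateral neighbor in $B$, and has
no child. Let $E$ be the set of all other nodes.

At most $(\Delta+1)M$ nodes fail one of the first two conditions. Suppose that
$i\notin B$ has a child $j$. The entries of $v$ on $N_j$ sum to zero, so $N_j$
contains a node of $B$, and that node is not $i$. Hence $j$ is in $B$, or is the
parent of a node in $B$, or is a lateral neighbor of a node in $B$. There are at
most $(\Delta+2)M$ such nodes $j$, and $j$ determines $i$. Thus
$|E|\le(2\Delta+3)M$. A node with two neighbors in $F$ has a child, so (a) follows.

\medskip\noindent\textbf{Step 2: the paths.}
Apply Lemma~\ref{lem:flow} to $F$ with $f_{\{i,j\}}=-v_iv_j$. Let $L_i$ consist of
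$i$ and its lateral neighbors. From $(Av)_i=0$ we obtain
\[
b_i=\sum_{j\in L_i}v_iv_j.
\]
At an ordinary node, $b_i\ge v_i^2>0$. For any $i$ and $j$ we have
$|v_iv_j|\le(v_i^2+v_j^2)/2\le2+z_i^2+z_j^2$. Each $L_i$ has at most $\Delta+1$
elements, and each node belongs to at most $\Delta+1$ of these sets. Therefore
\[
\sum_{i\in E}\sum_{j\in L_i}|v_iv_j|\le(\Delta+1)\bigl(2|E|+2M\bigr)\le\Lambda M.
\]
This bounds both $\sum_{i\in E}|b_i|$ and $\sum_{i\in E}v_i^2$. The ends of paths
at ordinary nodes thus have total weight at least
$\sum_{i\notin E}v_i^2\ge n-M-\Lambda M$. At most $\Lambda M$ of this weight
belongs to paths whose other end is in $E$. Let $\mathcal P$ consist of the paths
with two ordinary ends. Then (b) holds.

\medskip\noindent\textbf{Step 3: prices.}
If a link $e$ joins a node $i$ to its parent $j$ and $f_e\ne0$, put
\[
\pi_e=\frac{z_i^2}{|v_iv_j|}.
\]
Let $\pi(P)=\sum_{e\in P}\pi_e$. By (b), the link $e$ contributes at most $z_i^2$
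to $\sum_P\mu_P\pi(P)$. Each node has at most one parent and $o$ has none, so (c)
follows.

\medskip\noindent\textbf{Step 4: the price of a path.}
Let $P=(i_0,\dots,i_\ell)\in\mathcal P$. Since $b$ is positive at both ends, $f$ is
positive on the first and last links, and $\ell$ is odd. The sign of $v$ changes
across a link with $f>0$ and is preserved across a link with $f<0$. The signs of
$v$ along $P$ are therefore $+,-,-,+,+,-,-,+,\dots$. As $\ell$ is odd and
$v_{i_\ell}>0$, we have $\ell\equiv3\pmod4$.

Suppose that $\ell=3$. Reversing $P$ if necessary, assume that $i_2$ is the parent
of $i_1$, and write $v_{i_1}=-a$ and $v_{i_2}=-r$ with $a,r>0$. The node $i_3$ is
ordinary, so $i_2$ is its only neighbor in $F$. The equation $(Av)_{i_3}=0$ gives
$r=\sum_{j\in L_{i_3}}v_j\le2(\Delta+1)$. Hence
\[
\pi(P)\ge\frac{(1+a)^2}{ar}\ge\frac4r\ge\frac2{\Delta+1}.
\]

Suppose that $\ell\ge7$. A path in a rooted tree climbs from each end to its node
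closest to the root, and one of the two climbs has at least four links. Reversing
$P$ if necessary, assume that each of $i_1,\dots,i_4$ is the parent of the node
before it. Write the entries of $v$ at $i_1,\dots,i_4$ as $-a,-r,s,t$, where
$a,r,s,t>0$ and $t\le T$. Then
\[
\pi(P)\ge\frac{(1+a)^2}{ar}+\frac{(1+r)^2}{rs}+\frac{(s-1)^2}{sT}
\ge\frac4r+\frac rs+\frac sT-\frac2T
\ge3\Bigl(\frac4T\Bigr)^{1/3}-\frac2T,
\]
where the last step is the inequality of arithmetic and geometric means. This
proves (d).
\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $G$ have arboricity at most $k$, and put $K=k+1$. For a nonnegative vector $a$,
let $[a]$ be the largest sum of at most $K$ of its entries, so that
$[a]\le\min\{K\max_ia_i,\ \sqrt K\,\|a\|\}$. Then all nonnegative vectors $a$ and
$b$ satisfy
\[
a'Ab\le\|a\|_1[b]+\|b\|_1[a].
\]
\end{lemma}

\begin{proof}
Root every component of each of the $k$ forests. Let $U_i$ consist of $i$ and its
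parents in these forests, so that $|U_i|\le K$. If $A_{ij}=1$, then $j\in U_i$ or
$i\in U_j$. Hence
\[
a'Ab\le\sum_ia_i\sum_{j\in U_i}b_j+\sum_jb_j\sum_{i\in U_j}a_i
\le\|a\|_1[b]+\|b\|_1[a].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:blocks}
There are absolute constants $0<c_1<1<c_2$ and $c_3$ with the following property.
For every integer $k\ge2$ and every real $\xi\ge1$, some connected network of
arboricity at most $k$, with between $c_1\xi$ and $c_2\xi$ nodes, has an invisible
vector with a zero entry and with cost at most $c_3\phi(\xi,k)$. If $k=2$, the
network can be chosen planar.
\end{lemma}

\begin{proof}
If the nodes can be ordered so that each has at most $k$ earlier neighbors, then
the arboricity is at most $k$: assign the links from each node to its earlier
neighbors to different forests.

For positive integers $\kappa,r,w$, a \emph{$(\kappa,r,w)$-fan} has $\kappa$
\emph{hubs} of value $-r$ and $w$ \emph{middle} nodes of value $-1$. Each middle
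node is linked to all the hubs and to $\kappa r+1$ leaves of its own, of value $1$.
Middle nodes and leaves are balanced. A hub is balanced once it is given further
neighbors of total value $r+w$. The fan has $\kappa+w(\kappa r+2)$ nodes and cost
$\kappa(r+1)^2+4w$.

\medskip\noindent\textbf{Step 1: first construction.}
Given integers $\kappa\ge1$ and $t\ge2$, put
\[
r=\kappa t+1,\quad R=\kappa t^2,\quad g=\kappa R,\quad
w_1=R(g-t)-r,\quad w_2=\kappa gt-R.
\]
Then $0<w_1\le\kappa^3t^4$ and $\kappa^3t^3/2\le w_2\le\kappa^3t^3$. Take a
$(\kappa,r,w_1)$-fan and a $(\kappa,R,w_2)$-fan. Take also $g$ complete bipartite
graphs, each with $\kappa$ nodes of value $t$ on one side and $g-t$ nodes of value
$1$ on the other. Link every node of value $t$ to all hubs of the second fan. Link
each of the other $g(g-t)$ nodes of the bipartite graphs to one hub of the first
fan, so that each of those hubs receives $R(g-t)$ of them.

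The nodes of the bipartite graphs are balanced because $t+(g-t)-\kappa R=0$ and
$1+\kappa t-r=0$. The hubs are balanced because $R(g-t)=r+w_1$ and
$\kappa gt=R+w_2$. The second fan has $\Theta(\kappa^5t^5)$ nodes, and the rest of
the network has $O(\kappa^5t^5)$. The cost is
\[
\kappa(r+1)^2+4w_1+\kappa(R+1)^2+4w_2+\kappa g(t-1)^2=O(\kappa^3t^4).
\]
List first the hubs, then the nodes of value $t$, then the middle nodes, and then
the nodes of value $1$. Each node has at most $\kappa+1$ earlier neighbors.

If $\kappa=1$, each fan is a tree attached at its hub. The two hubs are joined by
$g$ parallel pieces, each consisting of one link followed by $g-t$ parallel paths
of length two. This network is planar, and deleting the hub of the first fan leaves
a forest.

\medskip\noindent\textbf{Step 2: second construction.}
Given integers $\kappa,r\ge1$, take a $(\kappa,r,\kappa r^2)$-fan. For each hub add
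$\kappa r+1$ disjoint cliques, each on $r$ nodes of value $1$, and link all their
nodes to that hub. A clique node has neighborhood sum $r-r=0$, and each hub
receives the total value $r+\kappa r^2$, so all nodes are balanced. There are
$\Theta(\kappa^2r^3)$ nodes, and the cost is at most $8\kappa r^2$.

List first the hubs, then the middle nodes, and then the rest. Each node has at
most $\max\{\kappa,r\}$ earlier neighbors. If $\kappa,r\le2$, the network is a
complete bipartite graph with at most two nodes on one side, with links and
triangles attached at single nodes, so it is planar.

\medskip\noindent\textbf{Step 3: choice of parameters.}
\begin{itemize}
\item If $\xi\ge(2k)^5$, use the first construction with $\kappa=k-1$ and
$t=\lfloor\xi^{1/5}/k\rfloor$. The cost is $O(\xi^{4/5}/k)$.
\item If $k^2\le\xi<(2k)^5$, use the second with $\kappa=k$ and
$r=\min\{k,\lfloor(\xi/k^2)^{1/3}\rfloor\}$. Here $1\le(\xi/k^2)^{1/3}<4k$, so
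$r=\Theta((\xi/k^2)^{1/3})$. The cost is $O(\xi^{2/3}/k^{1/3})$.
\item If $\xi<k^2$, use the second with $\kappa=\lfloor\sqrt\xi\rfloor$ and $r=1$.
The cost is $O(\sqrt\xi)$.
\end{itemize}
In each case the network is connected, has $\Theta(\xi)$ nodes, and has an ordering
with at most $k$ earlier neighbors per node. It is planar if $k=2$. All implied
constants are absolute.

Finally, add a node of value $0$, linked to one middle node and to one of that
node's leaves, and place it last in the ordering. The new node is balanced, has two
earlier neighbors, and adds $1$ to the cost. It turns a pendant link into a
triangle, which preserves planarity.
\end{proof}

\end{document}
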